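# THE HAHN-BANACH THEOREM WITH A CONTINUOUS PARAMETER

Claude

*Autonomous unpublished manuscript*

ABSTRACT. For each $\varepsilon>0$ we construct a continuous field of Banach spaces over $[0,1]$ whose fibres are all $(1+\varepsilon)$-isomorphic to $\ell_2$, and which carries no nonzero continuous field of linear functionals over any open set. This yields a Mosco continuous path of Lipschitz convex functions on $\ell_1(\mathfrak c)$, each factoring through a separable Hilbert space, along which affine minorants cannot be chosen continuously. We also show that all continuous fields over a Tychonoff space have enough functionals if and only if the space is extremally disconnected.

**1. Introduction.** A proper lower semicontinuous convex function on a normed space $X$ majorizes a continuous affine function. This form of the Hahn-Banach theorem is what makes its Young-Fenchel transform proper. Beer [**1**, Theorem 3.7] showed that for separable reflexive $X$ the minorant can be made to depend continuously on the function, in the Mosco topology, and Gutev and Nedev [**10**] removed separability. In these theorems one reflexive space carries all of the functions. We ask what remains when the space moves with the parameter.

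DEFINITION. A *continuous field* over a Tychonoff space $T$ is a real vector space $V$ with seminorms $p_t$ $(t\in T)$ such that $t\mapsto p_t(v)$ is continuous for each $v\in V$. Its *fibre* $E_t$ is the completion of $V/\ker p_t$. A *functional* over an open set $W\subset T$ is a family $\ell_t\in E_t^*$ $(t\in W)$ such that $t\mapsto\ell_t(v)$ is continuous on $W$ for each $v\in V$.

This is the usual presentation of a Banach bundle with continuous norm by a fibrewise dense space of sections [**6**, §II.13]. Every bundle homomorphism into the trivial line bundle is a functional in our sense.

A duality theory for such fields needs a supply of functionals. Gierz [**7**, §19] showed that there are enough of them to norm the fibres when $T$ is compact and the field is generated by countably many sections. Blanchard [**2**] obtained continuous fields of states on separable continuous fields of $C^*$-algebras. Gutman and Koptev [**11**] added further positive cases, and left open whether a nonzero bundle can have zero dual.

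In the other direction, selection theorems are known to fail for nonmetrizable compact convex ranges ([**4**], [**14**], [**15**]; see [**3**] for a recent use in bundle theory). Linke [**13**] found sublinear operators into $C(T)$, for suitable compact $T$, that have no linear minorant. We know of no earlier nonzero field with zero dual, and of no description of the base spaces over which the Hahn-Banach theorem is valid.

Our main result, Theorem 3.2, shows that the dual can vanish even when the base and the fibres are very well behaved. The base is $[0,1]$, every fibre is within Banach-Mazur distance $1+\varepsilon$ of $\ell_2$, and there is no nonzero functional, even locally. One cannot take $\varepsilon=0$ (Lemma 2.2), and by Gierz's theorem the field cannot be countably generated.

We then determine the good base spaces. Over an extremally disconnected space, the Hahn-Banach-Kantorovich theorem supplies norming functionals. We prove that over every other Tychonoff space some field has a nonzero fibre on which all functionals vanish (Theorem 3.5). Converses to the Kantorovich theorem are classical when one demands the *extension* of given operators from subspaces [**12**, §1.4]. Here only existence is demanded.

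**2. Preliminaries and additional notation.** Let $\Gamma(X)$ be the set of proper lower semicontinuous convex functions on $X$. As in [**1**], the *Mosco topology* $\tau_M$ on $\Gamma(X)$ is generated by the sets
$$\{f:\operatorname{epi}f\cap U\neq\varnothing\}\quad\text{and}\quad\{f:\operatorname{epi}f\cap K=\varnothing\},$$
where $U\subset X\times\mathbb R$ is open and $K\subset X\times\mathbb R$ is weakly compact. We write $\mathfrak c$ for the cardinality of the continuum.

LEMMA 2.1. *On the 1-Lipschitz convex functions on $\ell_1(S)$, the topology $\tau_M$ is that of pointwise convergence.*

PROOF. We have $f(x)>\alpha$ exactly when $\operatorname{epi}f$ misses $(x,\alpha)$. We have $f(x)<\alpha$ exactly when $\operatorname{epi}f$ meets $\{(x',\beta):\beta+\|x'-x\|<\alpha\}$. So evaluations are $\tau_M$-continuous.

Conversely, if $\operatorname{epi}f$ meets an open set $U$, then $f(x)<\beta$ for some $(x,\beta)\in U$, and this is a pointwise open condition. A weakly compact $K$ is norm compact by the Schur property. Pointwise convergence of 1-Lipschitz functions is uniform on compact sets, so missing $K$ is a pointwise open condition too. □

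The next two lemmas record the elementary positive results. Neither is new.

LEMMA 2.2. *If every fibre of a continuous field has a Gâteaux smooth norm, then for each $v\in V$ the norming functionals of $v$ form a functional over $\{t:p_t(v)>0\}$.*

PROOF. The norming functional is $\ell_t(x)=\inf_{\lambda>0}(p_t(v+\lambda x)-p_t(v))/\lambda$, which is upper semicontinuous in $t$. So is $\ell_t(-x)=-\ell_t(x)$. □

A space is *extremally disconnected* if disjoint open sets have disjoint closures.

LEMMA 2.3. *Let $T$ be an extremally disconnected Tychonoff space, and let $f_t$ $(t\in T)$ be real convex functions on a vector space $V$, pointwise continuous in $t$. For each $v\in V$ there are linear forms $\ell_t$, pointwise continuous in $t$, with $\ell_t(x)\le f_t(v+x)-f_t(v)$ for all $x$ and $t$.*

PROOF. The lattice $C(T)$ is Dedekind complete [**8**, 3N]. By the Hahn-Banach-Kantorovich theorem [**12**, §1.4], a convex operator from $V$ into a Dedekind complete vector lattice has a linear subgradient at each point. □

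Now let $E$ be a Hilbert space with norm $|\cdot|$. A *path of norms* on $E$ is a family of norms $p_t$ $(0\le t\le1)$, pointwise continuous in $t$, with $|x|\le p_t(x)\le M|x|$ for some constant $M$. Such a family is jointly continuous in $(t,x)$.

DEFINITION. A *probe* for $p$ at $t_0$ is a bounded norm continuous map $u\colon[0,1]\setminus\{t_0\}\to E$ such that
$$\lim_{t\to t_0}p_t(x+u(t))\quad\text{exists for each }x\in E.$$
If $J\subset(0,1)$ is an open interval and $f\colon J\to E$, a point $t_0\in J$ is *singular* for $f$ if there is a probe $u$ at $t_0$ for which $\langle f(t),u(t)\rangle$ has no finite limit as $t\to t_0$.

It suffices to test the probe condition on a dense set of $x$. We will twice use the following observation.

(∗) *Suppose that $u_+$ and $u_-$ are probes at a point $t_0$ that is not singular for $f$, and that $y=(u_+-u_-)/2$ vanishes at points arbitrarily near $t_0$. Then $\langle f(t),y(t)\rangle\to0$ as $t\to t_0$.*

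**3. Results.** A probe at $t_0$ can be adjoined to the field as a new section. This adds at most one dimension to the fibre over $t_0$ and changes no other fibre. A probe that witnesses singularity prevents $f$ from extending to the enlarged field. For separable $E$ there are only $\mathfrak c$ candidates $f$ to eliminate. So if each has $\mathfrak c$ singular points, we can eliminate them at distinct points, in the manner of Fedorchuk's resolutions [**5**]. The work lies in producing the singular points.

LEMMA 3.1. *Let $p$ be a path of norms on $E$ with $p_t\le2|\cdot|$. Let $e\in E$ be a unit vector, let $J\subset(0,1)$ be a nonempty open interval, and let $0<\eta\le1/2$. There are a separable infinite dimensional Hilbert space $G$ and a path of norms $q$ on $E\oplus G$ such that:*

(i) *$\rho_t\le q_t\le(1+5\eta)\rho_t$, where $\rho_t(x+g)=(p_t(x)^2+|g|^2)^{1/2}$ for $x\in E$ and $g\in G$;*

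(ii) *every probe for $p$ is a probe for $q$;*

(iii) *every $f\colon J\to E\oplus G$ with $\inf_{t\in J}\langle f(t),e\rangle>0$ has $\mathfrak c$ singular points with respect to $q$.*

PROOF. We will use two kinds of probes. The first kind forces $f$ to be small on certain vectors $v_{s,j}$. The second forces $f$ to take nearly the same value on $\sum_jv_{s,j}$ as on $\eta e$.

*The intervals.* Let $s$ range over the finite sequences of positive integers. Write $|s|$ for the length of $s$, and $sn$ for $s$ followed by $n$. Starting with $I_\varnothing\subset J$, we choose nondegenerate closed intervals $I_s$ recursively. In the middle third of $I_s$, take a Cantor set $F_s$ and, to its right, a nondegenerate closed interval $D_s$ disjoint from it. Then take one interval $I_{sn}$ inside each bounded gap of $F_s$.

Every neighborhood of a point of $F_s$ contains infinitely many of the $I_{sn}$. Each infinite sequence $\sigma$ determines a point $t_\sigma\in\bigcap_nI_{\sigma|n}$, and distinct sequences determine distinct points. The intervals $D_s$ are pairwise disjoint, and they miss all of the sets $F_r$ and all of the points $t_\sigma$.

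Choose continuous functions $\beta_s,\gamma_s\colon[0,1]\to[0,1]$ as follows. The function $\beta_s$ is $1$ on the middle third of $I_s$ and vanishes off the interior of $I_s$. The function $\gamma_s$ vanishes off $D_s$ and is $1$ at some point $d_s$.

*The norms.* Let $G$ be the orthogonal sum of a copy $Z$ of $\ell_2$, of lines spanned by unit vectors $\zeta_s$, and of Euclidean spaces $M_s=\mathbb R^{|s|}$ for $s\ne\varnothing$. Suppose $|s|=n\geq 1$. In $M_s$, let $a_j$ be the $j$th unit vector minus $(1/n,\dots,1/n)$, and put
$$w_s=n^{-1/2}(1,\dots,1),\qquad c_{s,j}=a_j+w_s,\qquad v_{s,j}=a_j+w_s/n\qquad(1\le j\le n).$$
Since $\langle a_i,a_j\rangle=\delta_{ij}-1/n$ and $a_j\perp w_s$, we have
$$\langle c_{s,i},v_{s,j}\rangle=\delta_{ij},\qquad\sum_{j=1}^nv_{s,j}=w_s,\qquad|c_{s,j}|\le\sqrt2,\qquad|v_{s,j}|\le1=|w_s|.\tag{1}$$
For $j\ge1$, $x\in E$ and $g\in G$, define
$$c_j(t)=\sum_{|s|\ge j}\gamma_s(t)c_{s,j},\qquad b_j(t,g)=2\eta\Big(\sum_{|s|\ge j}\beta_s(t)^2\langle g,\zeta_s\rangle^2\Big)^{1/2},$$
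$$q^j_t(x+g)=(1-2^{-j})\,\rho_t\big(x+\eta\langle c_j(t),g\rangle e+g\big)+b_j(t,g),\qquad q_t=\sup_{j\ge1}q^j_t.$$
Each $q^j_t$ is a seminorm. For fixed $t$, at most one $\gamma_s(t)$ is nonzero. Hence $|c_j(t)|\le\sqrt2$, and $c_j(t)=0$ for large $j$. It follows that
$$\rho_t(x+g)\le q_t(x+g)\le\rho_t(x+g)+(2\sqrt2+2)\eta|g|,$$
which gives (i).

Call $g$ *finite* if it has nonzero components in only finitely many of the summands of $G$. Such vectors are dense. For finite $g$, the functions $\langle c_j(t),g\rangle$ and $b_j(t,g)$ are continuous in $t$, and they vanish identically for all $j$ beyond some $m$. Thus on $E+g$ we have
$$q_t=\max\{\rho_t,q_t^1,\dots,q_t^m\}.$$
This shows that $q$ is pointwise continuous. It also shows that $q_t(x+u(t)+g)$ has a limit at $t_0$ whenever $u$ is a probe for $p$ at $t_0$. So (ii) holds.

In the next two steps, $t_0$ lies in no $D_s$. Consequently, for finite $g$,
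$$\langle c_i(t),g\rangle=0\quad\text{for all }i\text{ and all }t\text{ in a neighborhood of }t_0.\tag{2}$$
We fix a continuous path $z(t)$, $t\neq t_0$, of unit vectors of $Z$ that tends weakly to $0$ as $t\to t_0$. One is obtained by rotating each basis vector into the next as $1/|t-t_0|$ increases.

*Probes of the first kind.* Let $|r|=j-1$ and $t_0\in F_r$. Let $s_1,s_2,\dots$ be distinct sequences of length at least $j$ with $d_{s_n}\to t_0$. The lengths of the disjoint intervals $D_{s_n}$ tend to $0$, so these intervals accumulate only at $t_0$. Hence
$$y(t)=2^{-j}\sum_n\gamma_{s_n}(t)v_{s_n,j},\qquad u_\pm(t)=(1-|y(t)|^2)^{1/2}z(t)\pm y(t)$$
are continuous off $t_0$. We claim that $u_\pm$ are probes.

Let $u$ be either one. Fix $x\in E$ and a finite $g$. The vectors $u(t)$ have norm one and tend weakly to $0$, so
$$\rho_t(x+g+u(t))\to R=(p_{t_0}(x)^2+|g|^2+1)^{1/2}\ge1.$$
Also $b_i(t,g+u(t))=b_i(t,g)$ for every $i$. If $i\ne j$, then $\langle c_i(t),u(t)\rangle=0$ by (1). By (2), therefore,
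$$q^i_t(x+g+u(t))\to(1-2^{-i})R+b_i(t_0,g)\quad\text{uniformly in }i\neq j.$$
So the supremum over $i\ne j$ has a limit, and this limit is at least $R$. For the remaining index, $|\langle c_j(t),u(t)\rangle|\le2^{-j}$. Moreover $b_j(t_0,g)=0$, because $t_0$ lies in no $I_s$ with $|s|\ge j$. Thus
$$\limsup_{t\to t_0}q^j_t(x+g+u(t))\le(1-2^{-j})R+2\eta2^{-j}\le R,$$
and the claim follows.

The function $y$ vanishes on the perfect set $F_r$, and the sequence $(s_n)$ was arbitrary. By (∗), if $t_0\in F_r$ is not singular for $f$, then
$$\langle f(d_s),v_{s,j}\rangle\to0\quad\text{as }d_s\to t_0\text{ with }|s|\ge j=|r|+1.\tag{3}$$

*Probes of the second kind.* Let $t_0=t_\sigma$, and now put $s_n=\sigma|n$. For $t\in I_{s_n}\setminus I_{s_{n+1}}$ with $n\ge2$, put $n(t)=n$, $\gamma(t)=\gamma_{s_n}(t)$, and
$$\zeta(t)=(1-\beta_{s_n}(t)^2)^{1/2}\zeta_{s_{n-2}}+\beta_{s_n}(t)\zeta_{s_{n-1}},\qquad y(t)=\gamma(t)w_{s_n}-\eta\gamma(t)^2e.$$
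Off $I_{s_2}$, put $\zeta(t)=\zeta_\varnothing$, $\gamma(t)=0$ and $y(t)=0$. At the endpoints of $I_{s_{n+1}}$, both adjacent formulas for $\zeta$ give $\zeta_{s_{n-1}}$. Hence
$$u_\pm(t)=\zeta(t)+(1-\gamma(t)^2)^{1/2}z(t)\pm y(t)$$
are continuous off $t_0$. We claim that they are probes.

Let $u$ be either one, and let $u'$ be its component in $G$. Then $|u'(t)|=\sqrt2$, and $u'(t)\to0$ weakly. For $x\in E$ and finite $g$ we get
$$R(t):=\rho_t(x+g+u'(t))\to R=(p_{t_0}(x)^2+|g|^2+2)^{1/2}.$$
Take $t$ so near $t_0$ that (2) holds and that $g$ has no component indexed by a sequence of length at least $n-2$, where $n=n(t)$.

If $i\le n$, then $\langle c_i(t),u'(t)\rangle=\pm\gamma(t)^2$ by (1). The resulting multiple of $e$ in the definition of $q^i_t$ cancels the component of $u(t)$ in $E$. Therefore
$$q^i_t(x+g+u(t))\le(1-2^{-i})R(t)+(b_i(t,g)^2+4\eta^2)^{1/2}\qquad(i\le n).$$
Equality holds for $i\le n-2$, since $\beta_{s_{n-2}}=\beta_{s_{n-1}}=1$ on $I_{s_n}$.

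If $i>n$, then $\langle c_i(t),u'(t)\rangle=0$ and $b_i(t,g+u'(t))=0$. Therefore
$$q^i_t(x+g+u(t))\le R(t)+2\eta\qquad(i>n).$$
Now the number
$$L=\sup_i\big[(1-2^{-i})R+(b_i(t_0,g)^2+4\eta^2)^{1/2}\big]$$
is at least $R+2\eta$, and $n(t)\to\infty$ as $t\to t_0$. It follows that $q_t(x+g+u(t))\to L$, which proves the claim.

The function $y$ vanishes on each $F_{s_n}$. By (∗), if $t_\sigma$ is not singular for $f$, then
$$\langle f(d_{\sigma|n}),\,w_{\sigma|n}-\eta e\rangle\to0\quad\text{as }n\to\infty.\tag{4}$$

*Proof of* (iii). After scaling, we may assume that $\langle f(t),e\rangle\ge1$ on $J$. Suppose that $f$ has fewer than $\mathfrak c$ singular points. Then every $F_r$ contains a point that is not singular. Put $j=|r|+1$. By (3), $r$ has two distinct immediate successors $r'$ such that
$$|\langle f(d_s),v_{s,j}\rangle|\le\eta2^{-j-1}\quad\text{for every }s\text{ equal to or extending }r'.$$
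Passing only to such successors, we obtain $\mathfrak c$ infinite sequences $\sigma$. For each of them, (1) gives
$$|\langle f(d_{\sigma|n}),w_{\sigma|n}\rangle|\le\sum_{j=1}^n\eta2^{-j-1}<\eta/2\qquad(n\ge1).$$
For at least one of them, $t_\sigma$ is not singular. Since $\langle f(t),\eta e\rangle\ge\eta$ throughout $J$, this contradicts (4). □

THEOREM 3.2. *For each $\varepsilon>0$ there is a continuous field over $[0,1]$ such that every fibre is $(1+\varepsilon)$-isomorphic to $\ell_2$ and every functional over an open subset of $[0,1]$ is zero.*

PROOF. We may assume $\varepsilon\le1$. Choose $\eta_k>0$ with $\prod_{k\ge1}(1+5\eta_k)\le1+\varepsilon$. Let $H$ be the orthogonal sum of copies $G_0,G_1,\dots$ of $\ell_2$, and let $\pi_k$ be the projection onto $H_k=G_0\oplus\dots\oplus G_k$. Consider the pairs $(e,J)$ in which $e$ or $-e$ is a basis vector of one of the summands and $J\subset(0,1)$ is a nonempty open interval with rational endpoints. List all of them, with repetitions if necessary, as $(e_k,J_k)$ $(k\ge1)$, in such a way that $e_k\in H_{k-1}$.

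Let $p^0_t=|\cdot|$ on $H_0$. Obtain $p^k$ on $H_k$ from $p^{k-1}$ by Lemma 3.1, applied to $e_k$, $J_k$ and $\eta_k$. By (i), the hypothesis $p^k_t\le2|\cdot|$ persists. Also by (i), the norms
$$x\mapsto\big(p^k_t(\pi_kx)^2+|x-\pi_kx|^2\big)^{1/2}$$
on $H$ increase at the $k$th step by a factor between $1$ and $1+5\eta_k$. They therefore converge, uniformly in $t$ and on bounded sets, to a path of norms $p$ with
$$|x|\le p_t(x)\le(1+\varepsilon)|x|.\tag{5}$$
By (ii) and uniform convergence, every probe for some $p^k$ is a probe for $p$.

Consider the weakly continuous maps $f\colon J\to H$, not identically zero, where $J\subset(0,1)$ is an open interval with rational endpoints. For each such $f$ there is a $k$ with $J_k\subset J$ and $\inf_{J_k}\langle f(t),e_k\rangle>0$. Applying (iii) to $\pi_kf$, we see that $f$ has $\mathfrak c$ singular points with respect to $p$.

Each $f$ is determined by its values at rational points, so these maps can be listed as $f_\alpha$ $(\alpha<\mathfrak c)$. By transfinite recursion, choose pairwise distinct points $t_\alpha$ such that $t_\alpha$ is singular for $f_\alpha$. Let $u_\alpha$ be a probe at $t_\alpha$ that witnesses this.

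Let $V$ be the algebraic direct sum of $H$ and the vector space with basis $\{\hat u_\alpha:\alpha<\mathfrak c\}$. Define
$$P_t\Big(x+\sum\lambda_\alpha\hat u_\alpha\Big)=\lim_{t'\to t}\,p_{t'}\Big(x+\sum\lambda_\alpha u_\alpha(t')\Big).$$
The expression under the limit is continuous off a finite set. At each point of that set, exactly one of the probes involved is undefined and the others are continuous, so the limit exists there too. Thus each $P_t$ is a seminorm, and $t\mapsto P_t(v)$ is continuous for each $v\in V$. Moreover $P_t=p_t$ on $H$, and
$$P_t(\hat u_\alpha-u_\alpha(t))=0\qquad(t\ne t_\alpha).\tag{6}$$

If $t$ is none of the $t_\alpha$, then by (6) the fibre is $(H,p_t)$. If $t=t_\alpha$, the fibre is spanned by $H$ and $\hat u_\alpha$. In that case choose $t_n\to t$, with $t_n\neq t$, so that $u_\alpha(t_n)$ converges weakly and $|u_\alpha(t_n)|$ converges. Then $\lim_n|x+\lambda u_\alpha(t_n)|$ is a Hilbert seminorm in $(x,\lambda)$. By (5), $P_t(x+\lambda\hat u_\alpha)$ lies between this seminorm and $1+\varepsilon$ times it. In both cases the fibre is $(1+\varepsilon)$-isomorphic to $\ell_2$.

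Finally, let $\ell$ be a functional over an open interval $J\subset(0,1)$ with rational endpoints. Its restriction to $H$ is represented by a weakly continuous $f\colon J\to H$. By (6),
$$\ell_t(\hat u_\alpha)=\langle f(t),u_\alpha(t)\rangle\qquad(t\in J,\ t\neq t_\alpha).\tag{7}$$
The left side is continuous on $J$, so $f\ne f_\alpha$. This holds for every $\alpha$, whence $f=0$. Now (7) and continuity give $\ell_t(\hat u_\alpha)=0$ for all $t\in J$ and all $\alpha$. Thus $\ell=0$ over $J$. Intervals of this kind cover a dense part of any open subset of $[0,1]$, and the theorem follows by continuity. □

In particular, this field has no nonzero homomorphism into a trivial Banach bundle. By Lemma 2.2, it has none into a field of Hilbert spaces either. We next return to the setting of [**1**].

COROLLARY 3.3. *There is a $\tau_M$-continuous path $f_t$ $(0\le t\le1)$ of 1-Lipschitz sublinear functions on $\ell_1(\mathfrak c)$ with the following properties. Each $f_t$ is a bounded operator into $\ell_2$ followed by a continuous convex function on $\ell_2$. On no nonempty open set of parameters is there a $\tau_M$-continuous choice of affine minorants $a_t\le f_t$.*

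PROOF. Scale a Hamel basis of $V$ so that every $P_t$ is at most $1$ on it. This identifies $V$ with a dense subspace of $\ell_1(\mathfrak c)$. The $P_t$ extend to seminorms $P_t\le\|\cdot\|$ that are still pointwise continuous in $t$. Fix a unit vector $e\in H$, and put
$$f_t(x)=\inf_{\lambda\ge0}\big[P_t(x+\lambda e)-\lambda/2\big].$$
Since $P_t(e)\ge1$, the infimum may be taken over $0\le\lambda\le4\|x\|$. Hence $f_t(x)$ is finite and continuous in $t$. The function $f_t$ is sublinear, and $|f_t(x)-f_t(x')|\le P_t(x-x')$. So $f_t$ is 1-Lipschitz and factors through $E_t$, and the path is $\tau_M$-continuous by Lemma 2.1.

The linear part $\ell_t$ of an affine minorant $a_t$ satisfies $\ell_t\le f_t\le P_t$. In particular $a_t$ is 1-Lipschitz. Since $f_t(-e)\le-1/2$, we also have $\ell_t(e)\ge1/2$. By Lemma 2.1, a $\tau_M$-continuous choice of $a_t$ would give a nonzero functional, contrary to Theorem 3.2. □

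We turn to arbitrary base spaces, now with no restriction on the fibres. Let $N(T)$ be the closure of the union of the sets $\overline{U_0}\cap\overline{U_1}$, taken over all pairs of disjoint open subsets of $T$. Then $T\setminus N(T)$ is the largest open extremally disconnected subspace of $T$.

THEOREM 3.4. *Let $T$ be a Tychonoff space. There are a set $S$ and nonempty compact convex sets $K_t\subset[0,1]^S$ $(t\in T)$ such that:*

(i) *$t\mapsto\max_{K_t}\varphi$ is continuous for each $\varphi\in C([0,1]^S)$;*

(ii) *for the continuous field $p_t(\varphi)=\max_{K_t}|\varphi|$, whose fibres are the spaces $C(K_t)$, every functional over an open set $W$ vanishes on $W\cap N(T)$.*

PROOF. First fix disjoint open sets $U_0$ and $U_1$, and well-order $D=U_0\cup U_1$. For $d\in U_i$, put $i(d)=i$, and choose a continuous $h_d\colon T\to[0,1]$ that is $1$ at $d$ and vanishes off $U_i$. Let $S$ be the set of all functions from $D$ to $\omega_1$.

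Call a finite set $F\subset S$ with at least two members a *$d$-fan* if its members agree at all predecessors of $d$ and take pairwise distinct values at $d$. A set is a $d$-fan for at most one $d$. Let $K_t$ consist of those $y\in[0,1]^S$ for which
$$h_d(t)\sum_{s\in F}|y(s)-i(d)|\le1\quad\text{for every }d\in D\text{ and every }d\text{-fan }F.\tag{8}$$
This set is compact and convex. If $t\notin D$, it is the whole cube. If $t\in U_i$, only the constraints with $d\in U_i$ matter, and $K_t$ contains the constant function $i$.

Let $S_0\subset S$ be finite, and let $L_t$ be the projection of $K_t$ into $[0,1]^{S_0}$. Let $m(t,y)$ be the maximum of $1$ and the left sides of (8) for the finitely many fans contained in $S_0$. The function $m$ is continuous, and
$$L_t=\{y\in[0,1]^{S_0}:m(t,y)=1\}.$$
Indeed, this is clear for $t\notin D$. For $t\in U_i$, extend such a $y$ by the constant $i$. The extension satisfies (8), because a $d$-fan meets $S_0$ either in a $d$-fan or in at most one point.

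Thus $t\mapsto L_t$ has a closed graph. It is also lower semicontinuous. Given $y\in L_{t_0}$, the set $L_t$ contains $i+(y-i)/m(t,y)$ if $t\in U_i$, and contains $y$ if $t\notin D$. These points tend to $y$ as $t\to t_0$. So $t\mapsto L_t$ is continuous in the Hausdorff metric.

Now carry out this construction for every pair $(U_0,U_1)$. Replace $S$ by the disjoint union of the resulting index sets, and $K_t$ by the product of the resulting convex sets. The finite dimensional projections of $K_t$ remain continuous in $t$. This proves (i) for functions of finitely many coordinates, and the general case follows by uniform approximation.

A functional over $W$ is a family of signed Radon measures $\mu_t$ on $K_t$. Fix a pair $(U_0,U_1)$. We define a member $s$ of its index set by recursion on $d\in D$. If $d\notin W$, put $s(d)=0$. If $d\in W$ and $\xi<\omega_1$, let
$$\kappa(\xi)=\sup_{s'}\int|y(s')-i(d)|\,d|\mu_d|(y),$$
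where $s'$ ranges over the functions that agree with the values already chosen before $d$ and have $s'(d)=\xi$. By (8) at $t=d$, we have $\sum_\xi\kappa(\xi)\le\|\mu_d\|$. So $\kappa(\xi)=0$ for some $\xi$, and we put $s(d)=\xi$.

For the resulting $s$ and every $d\in D\cap W$, we have $y(s)=i(d)$ for $|\mu_d|$-almost every $y$. Given a continuous $\varphi$, consider the continuous functions
$$A(t)=\int\varphi\,d\mu_t\qquad\text{and}\qquad B(t)=\int y(s)\varphi(y)\,d\mu_t(y)$$
on $W$. We have $B=0$ on $W\cap U_0$, and $B=A$ on $W\cap U_1$. Hence $A=0$ on $W\cap\overline{U_0}\cap\overline{U_1}$. The pair was arbitrary and $A$ is continuous, so $A=0$ on $W\cap N(T)$. □

THEOREM 3.5. *For a Tychonoff space $T$, the following are equivalent.*

(a) *$T$ is extremally disconnected.*

(b) *For every continuous field over $T$ and every $v\in V$, there is a functional over $T$ with $\|\ell_t\|\le1$ and $\ell_t(v)=p_t(v)$ for all $t$.*

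(c) *For every continuous field over $T$ and every $t_0$ with $E_{t_0}\ne\{0\}$, some functional over a neighborhood of $t_0$ is nonzero at $t_0$.*

(d) *For every set $S$, every $\tau_M$-continuous family $f_t$ $(t\in T)$ of 1-Lipschitz convex functions on $\ell_1(S)$ has a $\tau_M$-continuous family of affine minorants.*

PROOF. Assume (a). Lemma 2.3, applied to the seminorms, gives $\ell_t(x)\le p_t(v+x)-p_t(v)\le p_t(x)$. Taking $x=-v$ shows that $\ell_t(v)=p_t(v)$, so (b) holds. Lemma 2.3 also gives pointwise continuous affine minorants in (d). These are necessarily 1-Lipschitz, so (d) follows from Lemma 2.1.

Clearly (b) implies (c). By Theorem 3.4, (c) implies $N(T)=\varnothing$, which is (a).

Finally, assume (d). Let $f_t$ be the support function on $\ell_1(S)$ of the set $K_t$ of Theorem 3.4. This family is 1-Lipschitz and pointwise continuous, hence $\tau_M$-continuous. The Young-Fenchel transform of $f_t$ is the indicator function of $K_t$. The slopes of the minorants provided by (d) therefore form a map $t\mapsto y_t\in K_t$ that is continuous into the cube. The point masses at the $y_t$ form a functional that vanishes nowhere, so $N(T)=\varnothing$. □

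COROLLARY 3.6. *A Tychonoff space $T$ carries a continuous field with all fibres nonzero and with no nonzero functional over $T$ if and only if no nonempty open subset of $T$ is extremally disconnected.*

PROOF. If there is no such open set, then $N(T)=T$, and Theorem 3.4 applies. Suppose instead that $W$ is one, that $t_0\in W$, and that $p_{t_0}(v)>0$. Take the functional $\ell$ over $W$ given by Theorem 3.5(b). Take also a continuous $h\colon T\to[0,1]$ that is $1$ at $t_0$ and vanishes off $W$. Since $|h(t)\ell_t(x)|\le h(t)p_t(x)$, the family $h(t)\ell_t$, extended by zero, is a nonzero functional over $T$. □

To conclude, we note that Gleason's characterization of the projective compact spaces [**9**] can be tested on open maps alone.

COROLLARY 3.7. *A compact Hausdorff space $T$ is extremally disconnected if and only if every open continuous map of a compact Hausdorff space onto $T$ has a continuous right inverse.*

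PROOF. Necessity is contained in [**9**]. For sufficiency, let $Y=\{(t,y):y\in K_t\}$, with $K_t$ as in Theorem 3.4. This set is compact by (8). Its projection onto $T$ is open, because the finite dimensional projections of $K_t$ are lower semicontinuous in $t$. A right inverse gives a nowhere vanishing functional consisting of point masses, so $N(T)=\varnothing$. □

The fibres in Theorem 3.2 are mutually isomorphic, but we have no control of their isometry types. We do not know whether a field over $[0,1]$ with zero dual can have all of its fibres isometric to one nonzero reflexive space.
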